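# CALIBRATED INFERENCE FROM THE GIBBS POSTERIOR FOR TIME SERIES BINARY CHOICE WITH MANY RELEVANT VARIABLES

Claude

*Autonomous unpublished manuscript*

A Gibbs posterior built from the classification error predicts binary choices without a probability model, but it has been regarded as unusable for inference. We show that it gives valid inference when the number $s$ of relevant predictors diverges and the temperature is chosen so that the posterior variances of the tempered losses add up to $2s$. Credible intervals then have asymptotically nominal coverage for all but a vanishing fraction of the nonzero coefficients of the best linear rule. The posterior vote on a new case becomes a calibrated probability for that rule's decision. No density, Hessian, or bandwidth is estimated. The rule may be misspecified, may use lagged choices, and may be selected from more candidates than observations. We assume absolute regularity, a smooth and well-separated risk minimum, a limit on model size, and nonzero coefficients that exceed their standard errors by a logarithmic factor. Apart from $o(s)$ directions, the relevant predictors must be linear transforms of independent variables.

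## 1. INTRODUCTION

Let $y_t\in\{0,1\}$ be a stationary series of choices, to be predicted by a rule

$$I_t(b)=I[x_t+b^\top z_t>0]. \tag{1}$$

Here $x_t$ is a continuous scalar whose coefficient is normalized to one. The vector $z_t\in\mathbb R^K$ collects an intercept, lagged choices, and a long list of other candidates. Jiang and Tanner (2008, 2010) draw $b$ from a Gibbs posterior, in which the number of classification errors replaces the negative log likelihood. They prove that such draws predict almost as well as the best sparse linear rule, whether or not a linear choice model holds.

This robustness appears to have a price. Jiang and Tanner (2010, Sect. 5) caution that their posterior is a device for minimization and does not support probability statements. The usual repair is to match the posterior variance to the sampling variance (Chernozhukov and Hong, 2003), but this needs a sample criterion that is locally quadratic. The classification error is not. Its minimizer, the maximum score estimator of Manski (1975), has a nonnormal cube root limit in fixed dimension (Kim and Pollard, 1990), and the ordinary bootstrap fails for it (Abrevaya and Huang, 2005).

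We show that many relevant predictors make the problem easier. Over a range of inverse temperatures of order $(s/N)^{1/3}$, where $N$ is the sample size, posterior draws behave like normal vectors around a normally distributed center. The two covariance matrices are asymptotically proportional outside $o(s)$ directions, even under heteroskedasticity and misspecification. The factor of proportionality can be read from the posterior, and setting it to one calibrates the credible intervals.

## 2. FORMULATION AND COVERAGE

We observe $(y_t,\omega_t,x_t,z_t)$ for $t=1,\ldots,N$, where $\omega_t\in[0,1]$ is the cost of an error. The choice $\omega_t=1$ gives the classification error, and other choices give utility criteria as in Elliott and Lieli (2013). Define

$$R_N(b)=N^{-1}\sum_{t=1}^N\omega_t|y_t-I_t(b)|,\qquad R(b)=ER_N(b).$$

The scope of rules is $H(v)=\{b\in[-B,B]^K:|b|_0\le v\}$, where $B$ is fixed and $|b|_0$ counts nonzero components. The target of inference is the minimizer $b^*$ of $R$ over $H(v)$. Its support is $S$, and $s=|S|$.

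The prior $\pi$ selects a model $T\subset\{1,\ldots,K\}$, $|T|\le v$, with probability proportional to $e^{-\lambda|T|}$, where $\lambda=(\ln N)^2$. Given $T$, the selected coefficients are uniform on $[-B,B]^T$ and the others vanish. The Gibbs posterior at inverse temperature $\psi$ is

$$\Pi_\psi(db)\propto e^{-N\psi R_N(b)}\pi(db). \tag{2}$$

Let $p_t=\Pi_\psi\{I_t(b)=1\}$ be the posterior vote at date $t$, and put

$$W(\psi)=\psi^2\sum_{t=1}^N\omega_t^2\,p_t(1-p_t). \tag{3}$$

This is the functional variance of Watanabe (2010), computed from the tempered losses. For a regular, correctly specified likelihood it approximates the number of parameters. Our main result is that the right temperature for the classification error solves

$$W(\psi)=2s. \tag{4}$$

An informal calculation, not used in the proofs, explains the factor two. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Averaging over the posterior smooths the indicator in (1) with a normal kernel, as in Horowitz (1992). The sampling variance of the smoothed score involves $\int\phi^2$, while (3) involves $\int\Phi(1-\Phi)$. The second integral is twice the first.

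## 3. NOTATION AND ASSUMPTIONS

The law of the data and the quantities $K,v,s,b^*$ may change with $N$. Positive constants $c,C$ do not depend on $N$ and may vary between lines. The Euclidean norm is $|\cdot|$. We write $\langle\cdot\rangle_\psi$ for the average over independent draws $b^1,b^2,\ldots$ from (2), given the data.

**Assumption 1.** The process $(y_t,\omega_t,x_t,z_t)$ is strictly stationary. Its absolute regularity ($\beta$-mixing) coefficient at some lag $m=m_N\ge1$ is at most $N^{-2}$.

With uniformly geometric mixing and $J$ lags in $z_t$, one can take $m=J+O(\ln N)$.

**Assumption 2.** Given $z_t$ and all observations before $t$, the variable $x_t$ has a density bounded by $C$. Moreover, $E(\delta^\top z_t)^4\le C|\delta|^4$ for all $\delta$.

**Assumption 3.** We have $|b^*|_\infty\le B-c$ and

$$R(b)-R(b^*)\ge c\min(|b-b^*|^2,1)\quad\text{on }H(v),\qquad \min_{j\in S}|b_j^*|\ge\lambda s^{-1/6}N^{-1/3}.$$

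The standard errors will be of order $s^{-1/6}N^{-1/3}$, so the last condition asks for a logarithmic margin over them.

Let $p(u|z)$ be the conditional density of $u_t=x_t+b^{*\top}z_t$, and set

$$f(u|z)=p(u|z)E[\omega_t^2\mid u,z],\qquad g(u|z)=p(u|z)E[\omega_t(2y_t-1)\mid u,z].$$

**Assumption 4.** As functions of $u$, both $f$ and $\dot g=\partial g/\partial u$ are bounded by $C$ and $C$-Lipschitz. Also,

$$h:=E\dot g(0|z_t)\ge c,\qquad \kappa:=\sqrt{2/\pi}\;Ef(0|z_t)\ge c.$$

We do not require $g(0|z)=0$. Thus the best linear rule need not be the Bayes rule.

**Assumption 5.** For some matrix $\Gamma$ with $s-o(s)$ rows, the vector $\xi_t=\Gamma z_{S,t}$ has independent components with mean zero and variance one.

This restricts only the relevant predictors at a single date. They may be discrete and correlated. The remaining $o(s)$ directions leave room for the intercept and lagged choices.

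**Assumption 6.** We have $s\to\infty$, $2s\le v$, $K\le N^a$ for a fixed $a$, and $m^4v(\ln N)^{10}=o(N)$.

For an example, take $\omega_t=1$, $z_t=(1,y_{t-1},z_{3t},\ldots,z_{Kt})^\top$, and

$$y_t=I\Big[x_t+b_1^*+b_2^*y_{t-1}+s^{-1/2}\sum_{j=3}^sz_{jt}+\sigma(z_t)e_t>0\Big].$$

Let $x_t,e_t$ be standard normal and let the $z_{jt}$, $j\ge3$, be fair signs, all independent. Let $b_1^*,b_2^*\in(-B,B)$ be fixed and nonzero, and let $\sigma$ be any function with values in $[1/2,2]$. At each date the process forgets its past with probability bounded below, so $m=O(\ln N)$. The separation in Assumption 3 follows from the Paley–Zygmund inequality. All the assumptions hold if $v=2s\to\infty$, $s=o(N/(\ln N)^{14})$, and $K\le N^a$.

## 4. THE GIBBS POSTERIOR AT A GIVEN TEMPERATURE

Let $\Lambda=E[\dot g(0|z_t)z_tz_t^\top]$ be the Hessian of $R$ at $b^*$, and let $\Lambda_S$ be its block on $S$. Define

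$$\tau=\Big(\frac{\kappa s}{h^2N}\Big)^{1/3},\qquad \psi_N=2\Big(\frac{hs}{\kappa^2N}\Big)^{1/3},\qquad \Sigma_\theta=(N\theta\psi_N\Lambda_S)^{-1}. \tag{5}$$

Let $\zeta^0,\zeta^1,\ldots$ be independent $N(0,\Sigma_\theta)$ vectors, extended by zeros outside $S$. Their lengths are of order $\tau$. Put

$$\tilde b^{\,i}=b^*+\theta^{3/4}\zeta^0+\zeta^i .$$

**THEOREM 1 (Normal approximation).** *Suppose Assumptions 1–6 hold. Fix $r\ge1$ and $\theta_0\in(0,1)$. For any nonrandom 1-Lipschitz functions $\Psi=\Psi_N$ on $(\mathbb R^K)^r$,*

$$\sup_{\theta_0\le\theta\le1.4}\Big\langle\big|\Psi(b^1,\ldots,b^r)-E\Psi(\tilde b^{\,1},\ldots,\tilde b^{\,r})\big|\Big\rangle_{\theta\psi_N}=o_P(\tau). \tag{6}$$

The shared term $\theta^{3/4}\zeta^0$ represents sampling error, and $\zeta^i$ represents posterior spread. The two have the same law when $\theta=1$.

Fix $\alpha\in(0,1)$ and let $q_\alpha=\Phi^{-1}(1-\alpha/2)$. Let $C_j$ be the closed interval between the posterior $\alpha/2$ and $1-\alpha/2$ quantiles of $b_j$.

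**THEOREM 2 (Coverage).** *Suppose Assumptions 1–6 hold. Let $\psi$, which may depend on the data, satisfy $\psi/\psi_N\to\theta\in(0,1.4)$ in probability. Put $c_\theta=2\Phi(\theta^{-3/4}q_\alpha)-1$ and $\sigma_j^2=(\Sigma_\theta)_{jj}$.*

*(i) For any nonrandom $G\subset S$ with $|G|\ge cs$, the fraction of $j\in G$ with $b_j^*\in C_j$ converges in probability to $c_\theta$.*

*(ii) We have $s^{-1}\sum_{j\in S}|P(b_j^*\in C_j)-c_\theta|\to0$.*

*(iii) For each $\epsilon>0$, all but $o_P(s)$ of the intervals with $j\in S$ have length within a factor $1\pm\epsilon$ of $2q_\alpha\sigma_j$. All but $o_P(s)$ of those with $j\notin S$ equal $\{0\}$.*

The intervals are therefore conservative for $\theta<1$ and undercover for $1<\theta<1.4$. Their typical length, of order $s^{-1/6}N^{-1/3}$, is of smaller order than the classical cube root rate.

## 5. INFERENCE WITH A DATA-DRIVEN TEMPERATURE

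The value $\psi_N$ depends on a density and a derivative at the unknown decision boundary. Equation (4) removes both.

### 5.1. Temperature Specification

Let $\hat s$ be the smallest model size among the minimizers of $R_N(b)+\lambda(|b|_0/N)^{2/3}$ over $H(v)$. Any other estimate with $\hat s/s\to1$ in probability would serve. Define

$$\hat\psi=\inf\big\{\psi\ge(\hat s/N)^{1/3}/\ln N:\ W(\psi)\ge2\hat s\big\}, \tag{7}$$

with $\hat\psi=1$ if the set is empty.

### 5.2. Performance of the Calibrated Posterior

**THEOREM 3 (Nominal coverage).** *Under Assumptions 1–6, $\hat s/s\to1$ and $\hat\psi/\psi_N\to1$ in probability. Hence Theorem 2 applies to $\Pi_{\hat\psi}$ with $\theta=1$. In particular,*

$$\frac1s\sum_{j\in S}\big|P(b_j^*\in C_j)-(1-\alpha)\big|\to0. \tag{8}$$

Suppose the law of the data is invariant under permutations of a group of at least $cs$ relevant predictors. Their coverage probabilities are then equal, so each tends to $1-\alpha$.

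The next result concerns decisions. Let $E_0$ integrate over a new observation $(y,\omega,x,z)$ independent of the sample. Let $p=\Pi_{\hat\psi}\{x+b^\top z>0\}$ be the posterior vote on it, and let $I^*=I[x+b^{*\top}z>0]$.

**THEOREM 4 (Calibrated votes and excess risk).** *Under Assumptions 1–6, for every continuous function $\chi$ on $[0,1]$,*

$$\frac{E_0[\omega^2p(1-p)\,\chi(p)\,(I^*-p)]}{E_0[\omega^2p(1-p)]}\to0\quad\text{in probability}. \tag{9}$$

*The posterior mean $\bar b=\langle b\rangle_{\hat\psi}$ satisfies*

$$R(\bar b)-R(b^*)=\{1+o_P(1)\}\,\frac{\hat s}{2N\hat\psi}. \tag{10}$$

The weight $p(1-p)$ in (9) discards the easy cases, on which almost all draws agree. Among the contested cases, a vote of 70% means that the best linear rule predicts one about 70% of the time. Formula (10) estimates the excess risk without a validation sample.

## 6. DISCUSSION

We have shown that a Gibbs posterior for binary choice can support inference while remaining free of a probability model.

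The closest work in fixed dimension is Jun, Pinkse, and Wan (2015). They study Laplace-type estimators for cube root problems and show that the limit law changes with the temperature. Their inference uses that limit law rather than posterior quantiles. Other approaches in fixed dimension include Seo and Otsu (2018) for dependent data, the modified bootstrap of Cattaneo, Jansson, and Nagasawa (2020), and the surrogate scores of Liu, Liu, Sasaki, and Wan (2026).

In growing dimension, Chen and Lee (2018), Mukherjee, Banerjee, and Ritov (2021), and Syring and Martin (2023) obtain rates for score maximization or its Gibbs posterior. These results do not give coverage. Feng, Duan, Ning, and Zhao (2024) test single coefficients with independent data, using kernel smoothing and bias correction.

Among temperature rules, that of Lyddon, Holmes, and Walker (2019) needs a differentiable loss, as Wu and Martin (2023) point out. Syring and Martin (2019) tune by the bootstrap. We know of no earlier coverage theorem for the posterior (2) in growing dimension.

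Our proof reduces the problem to a Gaussian random potential studied by Mézard and Parisi (1991), Fyodorov and Sommers (2007), and Klimovsky (2012). Its high-temperature solution is known in that literature, and Lemma A.4 gives a short proof in the form needed here. That proof uses the translation identity of Schulz, Villain, Brézin, and Orland (1988) and the coupled-copies method of Guerra and Toninelli (2002) and Talagrand (2006). Replacing non-Gaussian disorder by Gaussian disorder is also standard (Carmona and Hu, 2006).

Several questions remain:

1. The $o(s)$ exceptional coefficients in (8) may include the intercept and the lags. We make no coverage claim for them individually, or for bounded $s$.
2. The constant 1.4 comes from the proof. Lower temperatures, including the fixed temperature of Jiang and Tanner (2010), are not covered. Our assumptions are also stronger than theirs in mixing, smoothness, identification, and design.
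3. We do not claim that the intervals are the shortest possible, and we do not bound the time needed to simulate from (2).

## APPENDIX

Lemmas A.1 and A.2 localize the posterior. Lemma A.3 shows that the local geometry is nearly Euclidean. Lemma A.4 solves a Gaussian model, and Lemma A.5 transfers the solution to the data. "With high probability" means with probability tending to one.

**Local notation.** Write $b=b^*+\tau w$ and

$$U(w)=-N\psi_N\{R_N(b)-R_N(b^*)\}.$$

The posterior at $\theta\psi_N$ is proportional to $e^{\theta U}d\pi$, and from now on we index it by $\theta$. Put

$$A=\Lambda/h,\qquad |w|_A^2=w^\top Aw,\qquad \|w\|=\kappa^{-1}E[f(0|z)|w^\top z|].$$

The last is a seminorm bounded by $C|w|$. By (5),

$$N\psi_Nh\tau^2=2s,\qquad N\psi_N^2\kappa\tau=4s. \tag{A.1}$$

We have $R(b^*+\delta)-R(b^*)=-E\int_{-\delta^\top z}^0g(u|z)\,du$. The linear term in $\delta$ vanishes, because small changes of any one coordinate of $b^*$ stay in $H(v)$. Hence

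$$R(b^*+\delta)-R(b^*)=\tfrac12\delta^\top\Lambda\delta+O(|\delta|^3),\qquad EU(w)=-s\{|w|_A^2+O(\tau|w|^3)\}. \tag{A.2}$$

With Assumption 3, this gives $c|w|\le|w|_A\le C|w|$ on $\mathbb R^T$ whenever $T\supset S$ and $|T|\le v$. Integrating $f$ in the same way gives

$$E\Big[\omega_t^2\{1-I_t(b^0)\}\prod_{i=1}^rI_t(b^i)\Big]=\tau E\Big[f(0|z)\big(\min_{i\ge1}(w^i-w^0)^\top z\big)_+\Big]+O\Big(\tau^2\sum_{i=0}^r|w^i|^2\Big). \tag{A.3}$$

For two rules let $d_t=|I_t(b)-I_t(b')|$, $M_N=N^{-1}\sum_t\omega_t^2d_t$, and $M=EM_N$. Then

$$M=\kappa\tau\|w-w'\|+O\{\tau^2(|w|^2+|w'|^2)\},\qquad M\le Ed_t\le C|b-b'|. \tag{A.4}$$

**Blocks.** Split the sample into alternating long and short blocks, of lengths $\ell=m\lceil\ln N\rceil$ and $m$. The last block may be incomplete. The joint law of the long blocks is within total variation $1/N$ of the product of their laws, and likewise for the short blocks (Yu, 1994, Lemma 4.1). We treat the two families separately and may take the blocks within each to be independent.

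For $t'<t$, Assumption 2 and Hölder's inequality give

$$Ed_{t'}d_t\le CE[d_{t'}|(b-b')^\top z_t|]\le C|b-b'|^{7/4}.$$

The loss difference of $b$ and $b'$, summed over a block of length $\ell'\le\ell$, therefore has variance

$$\ell'\{M+O(\ell|b-b'|^{7/4})\}. \tag{A.5}$$

Let $\gamma_k=\{(s+k\ln N)/N\}^{1/3}$, so that $\gamma_0\asymp\tau\asymp\psi_N$. By Assumption 6, uniformly in $k\le2v$,

$$\ell\gamma_k^{3/4}\to0,\qquad \ell\gamma_k(\ln N)^2\to0. \tag{A.6}$$

**LEMMA A.1 (Uniform bounds).** *With high probability the following hold for all $T\supset S$ with $k=|T\setminus S|\le2v$ and all $b,b'\in[-B,B]^T$. Here $\gamma=\gamma_k$, $a_1=a+3$, and the $o(\cdot)$ terms are uniform.*

*(i) If $|b-b'|\le N^{-a_1}$, then $N^{-1}\sum_td_t=o(\gamma^2)$.*

*(ii) $|(R_N-R)(b)-(R_N-R)(b^*)|\le C\gamma\{\gamma+\min(|b-b^*|,1)\}$. The short blocks contribute at most $o(1)\gamma(\gamma+|b-b^*|)$.*

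*(iii) $|M_N-M|\le\gamma(\gamma+M^{1/2})$.*

**Proof.** Put $D=N\gamma^3=s+k\ln N$. For each $k$ there are at most $e^{aD}$ models, and $\sum_ke^{-D}\to0$. Each cube has an $N^{-a_1}$-net with at most $e^{CD\ln N}$ points.

With high probability $\max_t|z_t|\le N^{a_1-1}$. In the situation of (i), let $b''$ be a net point nearest to $b$. A disagreement at $t$ then implies $|x_t+b''^\top z_t|\le2/N$, an event of probability at most $C/N$. By Bernstein's inequality over blocks, every net point has at most $C\ell D\ln N=o(N\gamma^2)$ such dates. This proves (i).

For (ii), consider $|b-b^*|\le2^i\gamma$, where $0\le i\le C\ln N$. Chain from $b^*$ through nets of resolution $2^{i-j}\gamma$ and size at most $e^{CD(1+j)}$. Stop at resolution $N^{-a_1}$, where (i) applies. Use Bernstein's inequality with exponent $CD(1+i+j)$. By (A.5) and (A.6), all links at level $j$ are at most

$$C\gamma^2\,2^{7i/8-j/2}(1+i+j)^{1/2}+C\ell\gamma^3(1+i+j),$$

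except with probability $e^{-D(1+i+j)}$. The sum over $j\le C\ln N$ is at most $C2^i\gamma^2$. For short blocks the first term has an extra factor $(\ln N)^{-1/2}$, and the second terms sum to $o(\gamma^2)$. When $|b-b^*|>1$, Hoeffding's inequality on the finest net gives instead the bound $C(\ell\gamma^3\ln N)^{1/2}=o(\gamma)$.

For (iii), each block sum lies in $[0,\ell]$, so its variance is at most $\ell$ times its mean. On pairs of net points, Bernstein's inequality gives the bound $C(M\ell\gamma^3\ln N)^{1/2}+C\ell\gamma^3\ln N$. Now use (i) and (A.6). ■

Let $k^+$ count the variables outside $S$ that $b$ selects, and let $k^-$ count those in $S$ that it omits. Put $q(w)=\min(|w|^2,\tau^{-2})$. Each omitted variable has $|w_j|\ge c\lambda s^{-1/2}$, and $\tau^{-2}\gg(\ln N)^6$. Together with Assumption 3 and Lemma A.1(ii), this gives, on $H(v)$,

$$s\,q(w)\ge c\lambda^2k^-,\qquad R_N(b)-R_N(b^*)\ge c\tau^2q(w)-C\gamma_{k^+}^2. \tag{A.7}$$

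**LEMMA A.2 (Localization).** *With high probability, for all $\theta\in[(\ln N)^{-3/2},2]$,*

$$\big\langle e^{c\theta sq(w)+\lambda k^+/2}\big\rangle_\theta\le e^{Cs},\qquad \langle|w|^4\rangle_\theta\le C\theta^{-2},\qquad \langle(\lambda k^+/s)^4\rangle_\theta\le C.$$

**Proof.** Rescale $\pi$ so that model $S$ has density one in the coordinates $w$. Model $T$ then has density

$$(e^{-\lambda}\tau/2B)^{k^+-k^-}\le e^{-\lambda k^++2\lambda k^-}.$$

On the ball $|w|\le\theta^{-1/2}$ of model $S$, Lemma A.1 and (A.2) give $\theta U\ge-Cs$. The normalizing constant is thus at least $e^{-Cs}(\theta s)^{-s/2}$.

By (A.7), $\theta U\le C(s+k^+\ln N)-3c\theta sq$ for a small $c$. We use the three factors $e^{-c\theta sq}$ separately. One cancels the term in the statement. One is at most $e^{-4\lambda k^-}$, by (A.7) and $\theta\lambda\to\infty$. The third has integral over model $T$ at most

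$$(C/\theta s)^{|T|/2}+e^{-c\theta s\tau^{-2}}(2B/\tau)^{|T|}\le e^{Cs}(\theta s)^{-s/2}N^{C(k^++k^-)}.$$

There are at most $K^{k^++k^-}$ models with given counts. Since $\lambda/\ln N\to\infty$, summing over models proves the first bound.

The moment bounds follow by integrating the resulting tail bounds. On $|w|>1/\tau$ we use $|w|\le N^C$ and the fact that this region has mass at most $e^{Cs-c\theta s\tau^{-2}}$. ■

For $w=\Gamma^\top e\in\mathbb R^S$ we have $w^\top z=e^\top\xi$. Here $|e|\asymp|w|$, because $c|w|^2\le|w|_A^2\le CE(w^\top z)^2=C|e|^2\le C|w|^2$. In particular, the components of $\xi$ have bounded fourth moments. Write $|w|_\circ=|e|_\infty$.

**LEMMA A.3 (Euclidean geometry).** *The range of $\Gamma^\top$ has a subspace $\mathcal E$ of dimension $n=s-o(s)$ such that $\|w_N\|-|w_N|_A\to0$ for every bounded sequence $w_N\in\mathcal E$ with $|w_N|_\circ\to0$.*

**Proof.** Let $Q=E[\{\dot g(0|z)-h\}\xi\xi^\top]$. Independence gives $\operatorname{Var}(\xi^\top Q\xi)\le C|Q|_F^2$, where $|\cdot|_F$ is the Frobenius norm. Hence

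$$|Q|_F^2=\operatorname{Cov}\{\dot g(0|z),\xi^\top Q\xi\}\le C|Q|_F.$$

So at most $C\epsilon^{-2}$ eigenvalues of $Q$ exceed $\epsilon$ in absolute value.

Now consider vectors $e,e'$ of length at most one. If $|e|_\infty$, $|e'|_\infty$, and $|e^\top e'|$ are at most $\eta$, then

$$|\operatorname{Cov}(|e^\top\xi|,|e'^\top\xi|)|\le\vartheta(\eta),$$

where $\vartheta(\eta)\to0$ as $\eta\to0$, uniformly in $N$. This follows along subsequences from the bivariate Lyapunov theorem and the fourth moment bound.

Call $e$ *bad* if $|e|_\infty\le\eta$ and $|\operatorname{Cov}\{f(0|z),|e^\top\xi|\}|>\epsilon$. Suppose $l$ bad vectors have pairwise inner products at most $\eta$ in absolute value. Adding the covariances with suitable signs gives $l\epsilon\le C\{l+l^2\vartheta(\eta)\}^{1/2}$. For a small $\eta=\eta(\epsilon)$ this forces $l\le C\epsilon^{-2}$. No bad vector is orthogonal to a longest such list.

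Let $\mathcal W$ be spanned by these lists and the exceptional eigenvectors, for $\epsilon=1/i$ and $i\le s^{1/4}$. Its dimension is $O(s^{3/4})$. Take $\mathcal E=\Gamma^\top\mathcal W^\perp$. Along a sequence as in the statement, scaled so that $|e|\le1$, the covariance with $f(0|z)$ tends to zero and $E|e^\top\xi|=\sqrt{2/\pi}\,|e|+o(1)$. Both $\|w\|$ and $|w|_A$ therefore equal $|e|+o(1)$. ■

We use two standard facts about centered Gaussian fields integrated against a finite measure $\nu$ (Panchenko, 2013, Ch. 1). Write $\Delta_G(w,w')=E\{G(w)-G(w')\}^2$.

**(G1)** For independent $G_0,G_1$, the derivative in $t$ of $E\ln\int e^{\sqrt tG_1+\sqrt{1-t}G_0}d\nu$ is $\frac14E\langle\Delta_{G_1}-\Delta_{G_0}\rangle$. The bracket averages over two draws from the interpolated Gibbs measure.

**(G2)** If $\operatorname{Var}G\le\sigma^2$ everywhere, then $\ln\int e^Gd\nu$ differs from its mean by more than $u$ with probability at most $2e^{-u^2/(4\sigma^2)}$.

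Let $V$ be Lévy's Brownian field on $\mathbb R^n$, so that $V(0)=0$ and $\Delta_V(w,w')=|w-w'|$. Let $\mu_n=N(0,\mathrm{Id}/2n)$. Call a sequence of sets *negligible* for a random measure if, for some $c>0$, its mass is at most $e^{-cn}$ with high probability.

**LEMMA A.4 (Gaussian model).** *Fix $F\in(0,1.7)$, $r$, and $\epsilon>0$. Draw $w^1,\ldots,w^r$ independently from the measure proportional to $e^{2\sqrt{Fn}V}d\mu_n$. Let $\chi^0,\ldots,\chi^r$ be independent with law $\mu_n$. For nonrandom 1-Lipschitz $\Psi$, the set where*

$$\big|\Psi(w^1,\ldots,w^r)-E\Psi(\chi^1+\sqrt F\chi^0,\ldots,\chi^r+\sqrt F\chi^0)\big|>\epsilon$$

*is negligible.*

**Proof.** Steps 1–4 hold uniformly over $F\in[0,1.7]$. Let $Z=\int e^{2\sqrt{Fn}V}d\mu_n$.

*Step 1: tails.* Let $Z_{>\rho}$ and $Z_{\le\rho}$ be the parts of $Z$ from $|w|>\rho$ and $|w|\le\rho$. For large $\rho$,

$$EZ_{>\rho}=\int_{|w|>\rho}e^{2Fn|w|}d\mu_n\le2^{n/2}e^{-n\rho^2/4}.$$

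Jensen's inequality gives $EZ_{\le1}^{-1}\le e^{Cn}$. Hence $E(Z_{>\rho}/Z_{\le1})^{1/2}\le e^{-cn\rho^2}$ for $\rho\ge\rho_0$. It follows that $\{|w|>\rho_0\}$ is negligible, that $E\langle|w|^4\rangle\le C$, and that $E|\ln Z-\ln Z_{\le\rho_0}|\to0$. By (G2), $\ln Z=E\ln Z+o_P(n)$. The same estimates justify the differentiations below.

*Step 2: translation.* Add $\delta^\top w$ to the exponent and complete the square. The increments of $V$ are stationary and centered, so $E\ln Z$ increases by exactly $|\delta|^2/(4n)$. Taking the Laplacian at $\delta=0$ gives $E\langle|w^1-w^2|^2\rangle=1$.

Put $\varrho=|w^1-w^2|$ and $D_n(F)=F-n^{-1}E\ln Z$. By (G1),

$$D_n(0)=0,\qquad D_n'(F)=1-E\langle\varrho\rangle=\tfrac12E\langle(\varrho-1)^2\rangle. \tag{A.8}$$

*Step 3: pairs.* Write a pair of points as $\bar w\pm d/2$. Under $\mu_n^{\otimes2}$, the vectors $\bar w\sim N(0,\mathrm{Id}/4n)$ and $d\sim N(0,\mathrm{Id}/n)$ are independent. Let $Z_2(\mathcal J)$ be the part of $Z^2$ with $|d|^2\in\mathcal J=[u_1,u_2]$. At $F=0$, Chernoff's bound gives $Z_2(\mathcal J)\le e^{-n\inf_{\mathcal J}\mathcal I}$, where $\mathcal I(u)=(u-1-\ln u)/2$.

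The restriction does not involve $\bar w$. The argument of Step 2 thus gives $E\langle|\bar w^1-\bar w^2|^2\rangle=1/2$ for two pairs drawn from the restricted Gibbs measure. The increment variance of $V(\bar w+d/2)+V(\bar w-d/2)$ is

$$\sum_{\pm,\pm}\Big|\bar w^1-\bar w^2\pm\frac{d^1}2\pm\frac{d^2}2\Big|-|d^1|-|d^2|\le4\Big(|\bar w^1-\bar w^2|^2+\frac{u_2}2\Big)^{1/2}-2\sqrt{u_1}.$$

By (G1) and Jensen's inequality,

$$n^{-1}E\ln Z_2(\mathcal J)\le F\big\{4\sqrt{(1+u_2)/2}-2\sqrt{u_1}\big\}-\inf_{\mathcal J}\mathcal I. \tag{A.9}$$

Set $\bar u=(1+u)/2$ and $\mathcal G(u)=\mathcal I(u)-F(4\sqrt{\bar u}-2\sqrt u-2)$. Then $\mathcal G(1)=0$ and

$$\mathcal G'(u)=\mathcal I'(u)\Big\{1-\frac F{\bar u/\sqrt u+\sqrt{\bar u}}\Big\}.$$

The denominator is at least $1+2^{-1/2}>1.7$. Therefore, for an absolute constant $c_0>0$,

$$\mathcal G(u)\ge2c_0\mathcal I(u)\ge c_0(\sqrt u-1)^2.$$

*Step 4: distances.* Fix $\eta>0$ and cover $[0,4\rho_0^2]$ by finitely many sufficiently short intervals. Apply (A.9) and (G2) to the part of each $Z_2(\mathcal J)$ with both points in the ball of radius $\rho_0$. Divide by $Z^2=\exp\{2n(F-D_n)+o_P(n)\}$. This shows that

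$$\{c_0(\varrho-1)^2>2D_n+\eta\}\quad\text{is negligible}. \tag{A.10}$$

By (A.8) and the fourth moment bound, $D_n'\le(2D_n+\eta)/(2c_0)+o(1)$. Gronwall's inequality and the arbitrariness of $\eta$ give $D_n\to0$ on $[0,1.7]$. Then (A.10) shows that $\{|\varrho-1|>\eta\}$ is negligible for every $\eta>0$.

*Step 5: lengths.* Insert the factor $e^{-(t-1)n|w|^2}$ in $Z$. By scaling, the result has the law of $t^{-n/2}Z$ with $F$ replaced by $Ft^{-1/2}$. For $t$ near one, its logarithm divided by $n$ tends in probability to $-\frac12\ln t+Ft^{-1/2}$. The derivative at $t=1$ is $-(1+F)/2$. By the exponential Markov inequality, $\{|\,|w|^2-(1+F)/2|>\eta\}$ is negligible.

*Step 6: Lipschitz functions.* Outside a negligible set, the Gram matrix $\hat\Omega$ of the $r$ draws is now as close as we wish to $\Omega=(\mathrm{Id}+F\mathbf 1\mathbf 1^\top)/2$. Averaged over $V$, their joint law is rotation invariant. We may therefore represent the draws as the columns of $X(X^\top X)^{-1/2}\hat\Omega^{1/2}$. Here $X$ is an $n\times r$ matrix of independent $N(0,1/n)$ entries, independent of $\hat\Omega$.

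Except with probability $e^{-cn}$, the matrix $X^\top X$ is close to the identity and $\Psi(X\Omega^{1/2})$ is close to its mean. That mean is the one in the statement. Markov's inequality over $V$ completes the proof. ■

Let $\mathsf P$ be the $A$-orthogonal projection onto $\mathcal E$, and put $w^\perp=w-\mathsf Pw$. Fix $\theta$ and a large $L$. Let $\mathcal B$ consist of the points with $|\mathsf Pw|_A\le L$ and $|w^\perp|_A\le L$ that lie in $\mathbb R^T$ for some $T\supset S$ with $|T\setminus S|\le Ls/\lambda$. Let $\pi^+$ be the contribution of these models to the prior, restricted to $\mathcal B$. Let $\mathcal B_\eta\subset\mathcal B$ be the set where $|\mathsf Pw|_\circ\le\eta$ and $|w^\perp|_A\le\eta$.

Identify $(\mathcal E,|\cdot|_A)$ with $\mathbb R^n$, take $V$ independent of the data, and define

$$\tilde U(w)=2\sqrt nV(\mathsf Pw)-n|\mathsf Pw|_A^2-n|w^\perp|_A^2.$$

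For $\mathcal A\subset\mathcal B^r$, let $Z(\mathcal A)=\int_{\mathcal A}\exp\{\theta\sum_iU(w^i)\}\,d(\pi^+)^{\otimes r}$. Define $\tilde Z(\mathcal A)$ in the same way from $\tilde U$.

**LEMMA A.5 (Gaussian replacement).** *Consider nonrandom sets $\mathcal A$ of positive measure.*

*(i) If $\mathcal A\subset\mathcal B$, then $\ln Z(\mathcal A)-\ln\tilde Z(\mathcal A)=o_P(s)$.*

*(ii) For every $r$ and $\epsilon>0$ there is $\eta>0$ such that, if $\mathcal A\subset\mathcal B_\eta^r$, this difference is at most $\epsilon s$ in absolute value with high probability.*

**Proof.** By (A.2) and Lemma A.1(ii), replacing $EU$ by $-n|w|_A^2$ and dropping the centered short blocks costs $o_P(s)$. Absorb the drift into the measure. The remaining exponent is a sum of independent centered fields $Y_l$, one for each long block, with

$$|Y_l|\le C\ell\tau=o(1),\qquad EY_l^2\le C\ell s/N=o(1).$$

Removing block $l$ changes the log integral by $\ln\langle e^{Y_l}\rangle$, where the bracket does not depend on that block. This is at most $C\langle|Y_l|\rangle$ in absolute value. By the Efron–Stein inequality, the log integral has variance $O(s)$.

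To compare means, expand $t\mapsto\ln\langle e^{tY}\rangle$ to third order. For any probability bracket this gives

$$\Big|\ln\langle e^Y\rangle-\langle Y\rangle-\tfrac12\big(\langle Y^2\rangle-\langle Y\rangle^2\big)\Big|\le C\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle\le C\langle|Y|^3e^{2|Y|}\rangle.$$

Replace the $Y_l$ one at a time by independent Gaussian fields with the same covariances. The first- and second-order terms have equal expectations, and each remainder has expectation $o(\ell s/N)$. The total change is $o(s)$.

The exponent is now $\theta\sum_iG(w^i)$ for a Gaussian field $G$. By (A.1) and (A.4)–(A.6), uniformly on $\mathcal B$,

$$\Delta_G(w,w')=4s\{\|w-w'\|+o(1)\}. \tag{A.11}$$

The increment variance of $\tilde U$ is $4n|\mathsf P(w-w')|_A$. By Lemma A.3, for small $\eta$ and large $N$ the two differ on $\mathcal B_\eta\times\mathcal B_\eta$ by an arbitrarily small multiple of $s$. The increment variance of a sum over $r$ points is a signed sum of $O(r^2)$ such terms. Now (G1) and (G2) prove (ii).

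For (i), partition $\mathcal B$ into cells by three features:

- The model $T$. There are $\exp\{O(s\ln N/\lambda)\}=e^{o(s)}$ choices.
- The position of $w^\perp$, to within $\eta$. Given $T$, it lies in a ball of dimension $o(s)$, so there are $e^{o(s)}$ choices.
- The vector $e$ with $\mathsf Pw=\Gamma^\top e$, rounded toward zero to multiples of $\eta$. At most $CL^2/\eta^2$ rounded entries are nonzero, so the number of choices is polynomial in $s$.

Within a cell, $|w^\perp-w'^\perp|_A\le\eta$ and $|\mathsf P(w-w')|_\circ\le2\eta$. Lemma A.3 and (G1) therefore compare the expected log integrals cell by cell, with an error that is an arbitrarily small multiple of $s$. For either field, (G2) and the $e^{o(s)}$ count show that the log integral over $\mathcal A$ is the largest of the cellwise expectations, up to $o_P(s)$. Let $\eta\to0$. ■

**Proof of Theorem 1.** Work in the coordinates $w$, dividing $\Psi$ by $\tau$ so that it remains 1-Lipschitz. Let $\bar\Psi(\theta)$ be the corresponding normal expectation in (6). Fix $\theta\in[\theta_0,1.4]$ and $\epsilon>0$, and let $\mathcal A=\{|\Psi-\bar\Psi(\theta)|>\epsilon\}$.

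*The Gaussian posterior.* Each model in $\pi^+$ contains $\mathcal E$ and has constant density on $\mathcal B$. Hence $\mathsf Pw$ and $w^\perp$ are independent under the measure proportional to $e^{\theta\tilde U}d\pi^+$. By scaling, $\sqrt\theta\,\mathsf Pw$ follows the model of Lemma A.4 with $F=\theta^{3/2}<1.7$, conditioned on a ball whose complement is negligible.

Among parallel sections of a symmetric convex body, the central one has the largest volume. Integrating out the extra coordinates thus bounds the mass of $\pi^+$ by $(1+e^{-\lambda})^K\le2$ times the mass from model $S$. Comparing with the part of model $S$ where $|w^\perp|_A\le\eta/2$, we find that $\{|w^\perp|_A>\eta\}$ has posterior mass at most

$$2(2L/\eta)^{s-n}e^{-3\theta n\eta^2/4}.$$

The vector $\zeta^i/\tau$ has covariance $A_S^{-1}/(2\theta s)$. Its part orthogonal to $\mathcal E$ tends to zero in mean square, and its projection has the law of $(n/\theta s)^{1/2}\chi^i$. Lemma A.4 now shows that $\mathcal A$ is negligible. The Lipschitz function $|\cdot|_\circ$ has normal expectation $O(\sqrt{\ln s/s})$, so $\mathcal B\setminus\mathcal B_\eta$ is also negligible for every $\eta$.

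*Models containing $S$.* Let $\Pi_\theta^+\propto e^{\theta U}\pi^+$. By Lemma A.5(i), $\mathcal B\setminus\mathcal B_\eta$ is negligible for $\Pi_\theta^+$. By both parts of that lemma, $\mathcal A\cap\mathcal B_\eta^r$ is negligible for $(\Pi_\theta^+)^{\otimes r}$ when $\eta$ is small. Hence so is $\mathcal A$.

*All models and nearby temperatures.* By Lemma A.2, for a large $L_0$ the set

$$\mathcal L=\{|w|\le L_0,\ k^+\le L_0s/\lambda\}$$

has posterior mass $1-o_P(1)$, uniformly over inverse temperatures in the stated range. On $\mathcal L$, (A.7) gives $k^-\le Cs/\lambda^2$.

Draw from $\Pi_{\theta'}$ restricted to $\mathcal L$. Replace each omitted coefficient $b_j$, $j\in S$, by an independent uniform variable on $[0,N^{-a_1-1}]$. This moves $w$ by $o(1)$, and the new point lies in $\mathcal B$ if $L$ was chosen large enough. By Lemma A.1(i), $U$ changes by $o(s)$.

The same operation applied to the prior on $\mathcal L$ gives a measure whose density with respect to $\pi^+$ is at most

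$$\sum_{k\le Cs/\lambda^2}\binom sk(2Be^\lambda N^{a_1+1})^k=e^{o(s)}.$$

Also, $|U|\le Cs$ on $\mathcal L\cup\mathcal B$ with high probability. The law of the perturbed draw therefore has density at most $\exp\{(C|\theta'-\theta|+o(1))s\}$ with respect to $\Pi_\theta^+$.

Since $\mathcal A$ is negligible, there is a fixed neighborhood of $\theta$ on which

$$\sup_{\theta'}\Pi_{\theta'}^{\otimes r}\{|\Psi-\bar\Psi(\theta)|>2\epsilon\}=o_P(1).$$

The functions $\bar\Psi$ are Lipschitz in $\theta$, uniformly in $N$. Cover $[\theta_0,1.4]$ by finitely many small neighborhoods of this kind. The fourth moment bound of Lemma A.2 then gives (6). ■

**Proof of Theorem 2.** For $j\in S$, let $F_j$ be the posterior distribution function of $(b_j-b_j^*)/\sigma_j$. We have $\sigma_j\asymp\tau/\sqrt s$. If $\varphi$ is bounded and Lipschitz on $\mathbb R^r$, then

$$|G|^{-1}\sum_{j\in G}\varphi\big\{(b_j^1-b_j^*)/\sigma_j,\ldots,(b_j^r-b_j^*)/\sigma_j\big\}$$

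is $(C/\tau)$-Lipschitz. Apply Theorem 1, and approximate orthant indicators from above and below. With $X$ standard normal, we obtain

$$|G|^{-1}\sum_{j\in G}\prod_{i=1}^rF_j(u_i)\to E\prod_{i=1}^r\Phi(u_i-\theta^{3/4}X)$$

in probability, for all $u_1,\ldots,u_r$. By the method of moments, the empirical law of $(F_j(u_i))_{i\le r}$ converges in probability to the law of $(\Phi(u_i-\theta^{3/4}X))_{i\le r}$.

The posterior of $b_j$ has a positive density near $b_j^*\ne0$ and no atom there. Thus $b_j^*\in C_j$ exactly when $F_j(0)\in[\alpha/2,1-\alpha/2]$. This proves (i).

Taking expectations in (i) shows that the indices with coverage above $c_\theta+\epsilon$ cannot form a positive fraction of $S$ along any subsequence. The same holds for those below $c_\theta-\epsilon$. This proves (ii).

Taking the $u_i$ on a wide, fine grid locates both quantiles and gives the lengths in (iii). For $j\notin S$, the event $C_j\ne\{0\}$ requires posterior inclusion probability at least $\alpha/2$. These probabilities sum to $\langle k^+\rangle=O_P(s/\lambda)$. ■

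**Proof of Theorem 3.** Let $\hat w$ correspond to a penalized minimizer of size $\hat s$. Comparing it with $b^*$ and using (A.7),

$$c\tau^2q(\hat w)+\lambda(\hat s/N)^{2/3}\le\lambda(s/N)^{2/3}+C\{(s+\hat s\ln N)/N\}^{2/3}.$$

Since $(\ln N)^{2/3}=o(\lambda)$, this gives $\hat s\le s\{1+o(1)\}$ and $q(\hat w)\le C\lambda$ with high probability. By (A.7), at most $Cs/\lambda$ relevant variables are omitted. Hence $\hat s/s\to1$.

By (3), $W(\psi)=\frac12N\psi^2\langle M_N(b^1,b^2)\rangle$. Lemmas A.1(iii) and A.2 and (A.4) give

$$\langle|M_N-M|\rangle_\theta\le C\tau^2+C\tau\langle M\rangle_\theta^{1/2},\qquad \langle M\rangle_\theta\le C\tau\theta^{-1/2}.$$

By (A.1), with high probability $W(\theta\psi_N)\le Cs\theta^{3/2}$ for all $\theta\in[(\ln N)^{-3/2},2]$. Choose $\theta_0$ so small that this bound is below $s$ for $\theta\le\theta_0$. The search in (7) starts at $\theta\asymp1/\ln N$, so it does not stop before $\theta_0$.

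On $[\theta_0,1.4]$, apply Theorem 1 to the Lipschitz function $\|w^1-w^2\|$. The vector $(\zeta^1-\zeta^2)/\tau$ has $A$-length tending to $\theta^{-1/2}$. Its part orthogonal to $\mathcal E$ tends to zero, and so does the $|\cdot|_\circ$ norm of its projection. By Lemma A.3, the normal expectation tends to $\theta^{-1/2}$. With (A.1) and (A.4),

$$\sup_{\theta_0\le\theta\le1.4}\Big|\frac{W(\theta\psi_N)}{2s}-\theta^{3/2}\Big|\to0\quad\text{in probability}.$$

The first crossing in (7) therefore satisfies $\hat\psi/\psi_N\to1$. ■

**Proof of Theorem 4.** By the preceding proof, the denominator of (9) is $\frac12\langle M\rangle=\frac12\kappa\tau\{1+o_P(1)\}$. The ratio is bounded by $\sup|\chi|$, so the Weierstrass theorem reduces (9) to the case $\chi(p)=p^l$.

The numerator is then

$$E_0[\omega^2(1-p)p^{l+1}I^*]-E_0[\omega^2(1-p)p^{l+2}].$$

Both terms are posterior averages of (A.3). In the first, one argument is $w=0$, and in the second that argument is a further posterior draw. The leading term of (A.3), divided by $\tau$, is Lipschitz and invariant under a common translation of its arguments. The remainder averages to $O_P(\tau^2)$.

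Apply Theorem 1 with $\theta\to1$, and subtract $\zeta^0/\tau$ from every argument. The draws become $\zeta^i/\tau$, and the point $0$ becomes $-\zeta^0/\tau$. These vectors are independent and identically distributed, so the two normal expectations coincide. The numerator is $o_P(\tau)$, which proves (9).

Finally, $|\langle w\rangle|_A^2=\langle w^{1\top}Aw^2\rangle$. Project both arguments onto a large ball, apply Theorem 1, and remove the projection using Lemma A.2. The limit in probability is $E|\zeta^0/\tau|_A^2=1/2$. By (A.1) and (A.2),

$$R(\bar b)-R(b^*)=\{1+o_P(1)\}\frac{h\tau^2}4=\{1+o_P(1)\}\frac s{2N\psi_N}.$$

Theorem 3 now gives (10). ■
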